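# The Memory Cost of Lagged Moments in Online Generalized Method of Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Online generalized method of moments reaches offline efficiency with a few summary statistics when the moments involve a fixed number of lags. We ask what is possible when the lags grow with the sample size $N$. We study lagged second moments of a scalar series and arbitrary one-pass algorithms with $M$ bits of memory. At Gaussian white noise, the least relative error in reproducing such a moment equals the least fraction of Fisher information lost in an associated autoregression. For every lag filter, this loss is determined up to logarithmic factors by Hankel singular values.

Sharper results hold at white noise for the standard filters. For a single lag $L$ with $\log N\ll L\ll N$ and $M/L\to\rho$, the best relative efficiency tends to $1-4^{-\rho}$. For polynomial windows with $\log^2N\ll M\ll L\ll N$, we find the loss with its exact constant: about $0.292/M$ for a flat window and $0.986/M^3$ for the Bartlett window. The Bartlett formula extends to the Newey–West estimator under Gaussian autoregressions when $L=O(N^{1/3})$. We also bound from both sides the memory needed for the long-memory score and for a full set of Haar wavelet moments.

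## 1 Introduction

The generalized method of moments (GMM; Hansen, 1982) is usually applied to time series through moments that pair the present with the past. Leung, Shen, Chan and Shao (2025) developed an online version, OGMM, which has the asymptotic variance of offline GMM and stores only summary statistics. Their theory admits a fixed number of lags, which are absorbed into the definition of an observation.

Several ingredients of that paper nevertheless reach far into the past. The weighting matrix comes from a kernel estimator whose bandwidth grows with the sample size. The volatility application regresses on monthly averages of high-frequency data. The sensor application uses $q$ wavelet moments, and the online transform that computes them stores on the order of $2^q$ numbers.

The goal of this article is to determine how much of that past must be remembered. We place no restriction on the update rule or its running time. Except where stated, the data are Gaussian white noise. A lower bound there applies to every class of processes that contains this case. Our contributions are as follows.

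(a) We give a lower bound for every lag filter and match it up to logarithmic factors (Theorem 1). It is an efficiency bound for all online estimators in an associated autoregression, locally at zero (Proposition 1).

(b) For one lag $L$ with $\log N\ll L\ll N$, the best efficiency with $\rho$ bits per lag tends to $1-4^{-\rho}$ (Theorem 2). Thus the restriction to fixed lags cannot be dropped if memory is to stay small. For polynomial windows we obtain the exact rate and constant when $\log^2N\ll M\ll L\ll N$ (Theorem 3). For the long-memory score, a small loss $\epsilon\ge1/N$ costs $\log^3(1/\epsilon)$ bits in order, up to an additive $O(\log N)$ (Theorem 4).

(c) In the same range of $M$, we find the exact error of the best online approximation to the Newey–West estimator, for Gaussian autoregressions and bandwidth $O(N^{1/3})$ (Theorem 5).

(d) Reproducing $q$ Haar wavelet moments almost exactly requires order $2^q$ bits. With $q\asymp\log N$ and $2^q\ll N$, relative error $\epsilon$ requires only $\Theta(q\epsilon^{-1/3})$ bits, provided $\log^2N\ll\epsilon^{-1/3}\le2^{q/2}$ (Theorem 6).

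Section 2 reviews related work. Section 3 formulates the problem, Section 4 states the theory, and Section 5 gives two applications. Section 6 discusses what remains open. All proofs are in the Supplement.

## 2 Literature review

Work on online long-run variance estimation has concentrated on constructing estimators. Welch (1987) reduced the cost of overlapping batch means by overlapping only partially. Wu (2009) gave a recursive estimator, and Leung and Chan (2022) introduced the family used by OGMM, in which one parameter controls storage. We know of no lower bound for this problem that covers all update rules.

For linear systems, the link between state dimension and Hankel singular values is classical (Glover, 1984). Song (2026) applies it to power-law memory and obtains a root-exponential scale for approximations of bounded Hankel rank. Xu (2026) characterizes exact continuous recursions by Hankel rank. Creutzig, Globerson and Tishby (2009) study compression of the past of a linear system under an information constraint. Our bounds concern the final output of an arbitrary nonlinear algorithm. Such an algorithm need not compute the filter at all, and Lemma 1 shows that it must in effect do so.

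We borrow reverse water-filling from Kolmogorov (1956). The constants in Theorem 3 come from the distortion–rate function of Brownian motion and its integrals (Berger, 1970; Luschgy and Pagès, 2004). The factor $1-4^{-\rho}$ is familiar from two-terminal estimation of a correlation; see Zhang and Berger (1988) and Hadar, Liu, Polyanskiy and Shayevitz (2019). What we add is that these one-shot quantities govern a state that is rewritten at every step, with the working memory of the encoder included.

Datar, Gionis, Indyk and Motwani (2002) treat sliding-window sums for worst-case input. Braverman, Garg and Woodruff (2020) use conditional information to bound memory on random streams. Berg, Ordentlich and Shayevitz (2023) survey inference with limited memory. Two of our constructions use known devices: hierarchical low-rank approximation (Hackbusch, 1999) and exponential sums (Beylkin and Monzón, 2010).

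Finally, we fix notation. Logarithms are natural unless a base is shown, and mutual information $I(\cdot\,;\cdot)$ is in nats. The singular values of a matrix $H$ are $\sigma_1(H)\ge\sigma_2(H)\ge\cdots$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. We write $a\ll b$ for $a/b\to0$ and $a\sim b$ for $a/b\to1$. Positive constants $c,C$ may change from line to line.

## 3 Methodology

### 3.1 Lagged moments and online algorithms

Let $x_1,\dots,x_N$ be a scalar stream. Let $(k_j)_{j\ge1}$ be a known filter with $k_j\neq0$ for some $j<N$. Define

$$y_t=\sum_{j=1}^{t-1}k_jx_{t-j},\qquad Q=\sum_{t=1}^Nx_ty_t .$$

An *online algorithm with $M$ bits* has a state $S_t\in\{0,1\}^M$, updated by

$$S_t=F_t(S_{t-1},x_t,\omega),$$

and reports a measurable function of $(S_N,\omega)$. The maps $F_t$ are measurable and may depend on $N$ and the filter. The seed $\omega$ is independent of the data. Any buffer of past observations is part of the state.

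For lower bounds we may also grant $d$ *linear registers*. These form a vector $Z_t=A_tZ_{t-1}+b_tx_t\in\mathbb R^d$, held at infinite precision, which the update and the output may read. Here $A_t$, $b_t$ and $Z_0$ depend only on the seed.

**Assumption 1 (White noise).** The $x_t$ are independent $\mathrm N(0,1)$ variables.

Under Assumption 1, $Q$ has mean zero and variance $v=\sum_{j<N}(N-j)k_j^2$. Define the *loss*

$$\delta(M)=\inf\ \mathbb E(\hat Q-Q)^2/v,$$

where the infimum is over outputs $\hat Q$ of algorithms with $M$ bits and no linear registers.

**Example 1 (Seasonal lag).** The filter $k_j=\mathbb 1\{j=L\}$ gives the autocovariance at lag $L$.

**Example 2 (Polynomial windows).** Let $k_j=K(j/L)\mathbb 1\{j\le L\}$ for a fixed nonzero polynomial $K$. Let $r\ge0$ be the multiplicity of $1$ as a root of $K$. The choice $K=1$ gives the moving sums of heterogeneous autoregressions (Corsi, 2009), with $r=0$. The choice $K(u)=1-u^\lambda$ gives the taper of Leung and Chan (2022) at a fixed bandwidth, with $r=1$. The case $\lambda=1$ is the Bartlett window.

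**Example 3 (Long memory).** For $k_j=1/j$, the statistic $Q$ is the score for the fractional differencing parameter at zero (Robinson, 1991).

### 3.2 Loss and efficiency

Consider the autoregression

$$x_t=\theta y_t+\varepsilon_t,\qquad \varepsilon_t\ \text{independent }\mathrm N(0,1). \tag{1}$$

Offline GMM with the moment $y_t(x_t-\theta y_t)$ is maximum likelihood. The Fisher information at $\theta=0$ is $v$. An estimator is *regular at zero* if $\sqrt v\,\hat\theta-h$ has the same limit law under $\theta=h/\sqrt v$ for every fixed $h$.

**Proposition 1 (Efficiency bound).**

(a) The supremum, over $M$-bit algorithms, of the Fisher information of $(S_N,\omega)$ at $\theta=0$ is $\{1-\delta(M)\}v$.

(b) Let the filter and $M$ depend on $N$, with $(\sum_{j<N}|k_j|)^2\ll v$. The limit law of any $M$-bit estimator that is regular at zero has variance at least $1/\{1-\limsup\delta(M)\}$, where $1/0=\infty$.

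The offline estimator has limit variance one. The condition in (b) holds in Example 3, and in Examples 1 and 2 when $L\ll N$.

### 3.3 A checkpoint update

The following rule is a many-block version of the ramped subsamples of Leung and Chan (2022). We include it because it works for dependent data, and Theorem 3 will show that its exponent is optimal.

**Algorithm 1 (Checkpoints).** Take a window from Example 2, with $K$ of degree $D$, and an integer $2\le m\le L$. Put $n=\lfloor L/m\rfloor$.

1. Maintain the power sums $\sum_{s\le t}s^ix_s$ for $0\le i\le D$. Save them at time $0$ and at each multiple of $n$, and delete a saved copy $L+1$ steps later.
2. When $x_t$ arrives, let $s_t$ be the smallest nonnegative multiple of $n$ with $s_t\ge t-L-1$. Compute $\hat y_t=\sum_{s_t<s<t}K\{(t-s)/L\}x_s$ from the current and saved sums.
3. Add $x_t\hat y_t$ to $\hat Q$.

**Proposition 2 (Dependent data).** Let $(x_t)$ be stationary with mean zero, absolutely summable autocovariances $\gamma_j$ and absolutely summable fourth cumulants. Algorithm 1 stores $O(m)$ real numbers, and

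$$\operatorname{Var}(\hat Q-Q)\le CNL\,m^{-(2r+1)},\qquad |\mathbb E(\hat Q-Q)|\le CNm^{-r}\sum_{j>L/2}|\gamma_j|,$$

where $C$ depends only on $K$ and the process.

## 4 Theory

Assumption 1 is in force throughout this section.

### 4.1 General filters

Let $H_n=(k_{u+w-1})_{u,w=1}^n$. This Hankel matrix maps the last $n$ observations to their contribution to the next $n$ values of $y_t$. For $\vartheta>0$, put

$$\phi_\vartheta(x)=\begin{cases}x,&0\le x\le\vartheta,\\ \vartheta\{1+\log(x/\vartheta)\},&x>\vartheta.\end{cases}$$

**Theorem 1 (Hankel characterization).**

(a) Let $\hat Q$ be the output of an algorithm with $M$ bits and $d$ linear registers. For every $n\le N/2$, $\vartheta>0$ and $\kappa\in\mathbb R$,

$$\mathbb E\Big(Q+\kappa\sum_tx_t^2-\hat Q\Big)^2\ge\Big(\Big\lfloor\frac Nn\Big\rfloor-1\Big)\Big\{\sum_{i>d}\phi_\vartheta\big(\sigma_i(H_n)^2\big)-2\vartheta M\log2\Big\}. \tag{2}$$

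(b) Let $N\ge2$ be a power of two, and set

$$\tau(i)=\max_{n\in\{1,2,4,\dots,N/2\}}\ \frac N{nv}\sum_{j>i}\sigma_j(H_n)^2 .$$

There is an absolute constant $C$ such that, for all integers $M,i\ge1$,

$$\delta(M)\ge\tfrac12\tau(2M),\qquad \delta(\lceil Ci\log^2N\rceil)\le\tau(i)\log_2N+N^{-10}.$$

By part (b), nonlinear updates gain at most logarithmic factors over low-rank linear ones. Part (a) is more precise: it gives the exact constant for Examples 1 and 2.

### 4.2 Exact constants

**Theorem 2 (Seasonal lag).** In Example 1 with $L\le N/2$,

$$\delta(M)\ge\frac{N-2L}{N-L}\,4^{-M/L}.$$

If $\log N\ll L\ll N$ and $M/L\to\rho\in[0,\infty]$, then $\delta(M)\to4^{-\rho}$.

In this regime, full efficiency is possible exactly when the number of bits per lag diverges. With $M\ll L$, no estimator in (1) that is regular at zero has a limit law of finite variance, although the model has one parameter and one moment.

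**Theorem 3 (Polynomial windows).** In Example 2, put $\beta=r+1$ and

$$\delta^*(M)=\frac{\{K^{(r)}(1)\}^2}{\int_0^1K^2}\cdot\frac{2\beta^{2\beta}}{(2\beta-1)\pi^{2\beta}}\cdot(M\log2)^{-(2r+1)}.$$

If $1\ll M\ll L\ll N$, then $\delta(M)\ge\{1+o(1)\}\delta^*(M)$. If also $\log^2N\ll M$, then $\delta(M)\sim\delta^*(M)$.

The leading term does not depend on $L$. Apart from normalization, it depends only on how the window ends. Table 1 lists the main cases. Algorithm 1 has the same exponent, so it is optimal up to the length of its stored numbers.

| Window $K(u)$ | Loss $\delta^*(M)$ |
|---|---|
| $1$ | $2/(\pi^2M\log2)\approx0.292/M$ |
| $1-u$ | $32/\{\pi^4(M\log2)^3\}\approx0.986/M^3$ |
| $1-u^\lambda$, $\lambda\in\mathbb N$ | $16(\lambda+1)(2\lambda+1)/\{3\pi^4(M\log2)^3\}$ |

*Table 1. Smallest loss when $\log^2N\ll M\ll L\ll N$.*

### 4.3 Long memory

**Theorem 4 (Long-memory score).** In Example 3, let $M(\epsilon)$ be the least $M$ with $\delta(M)\le\epsilon$. There are absolute constants $c,C$ such that, for $1/N\le\epsilon\le c$,

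$$c\log^3(1/\epsilon)\le M(\epsilon)\le C\{\log^3(1/\epsilon)+\log N\}.$$

In particular, a loss of $N^{-a}$ with fixed $a\in(0,1]$ costs $\Theta(\log^3N)$ bits. The construction uses $O(\log^2(1/\epsilon))$ registers of $O(\log(1/\epsilon))$ bits each. The lower bound says that no encoding reduces the order of this product.

## 5 Applications

### 5.1 Long-run variance estimation

Let $b(j)=(1-|j|/L)_+$. The estimator of Newey and West (1987) is

$$\tilde\Sigma=\frac1N\sum_{s,t=1}^Nb(t-s)x_sx_t .$$

**Theorem 5 (Newey–West estimator).** Let $(x_t)$ be a fixed stationary causal Gaussian autoregression of finite order with mean zero. Suppose $\log^2N\ll M\ll L=O(N^{1/3})$. Then

$$\inf\frac{\mathbb E(\hat\Sigma-\tilde\Sigma)^2}{\operatorname{Var}(\tilde\Sigma)}\sim\frac{32}{\pi^4(M\log2)^3},$$

where the infimum is over $M$-bit algorithms. The same holds if $\tilde\Sigma$ is computed from $x_t-\bar x$.

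The limit is free of the autoregressive coefficients, although our algorithm attaining it uses them. Algorithm 1 does not use them, and Proposition 2 gives it the same exponent in the number of stored real numbers.

### 5.2 Wavelet moments

Extend the data by zeros, and define the Haar coefficients and their scaled sums of squares by

$$w_{t,j}=2^{-j}\Big(\sum_{0\le i<2^{j-1}}x_{t-i}-\sum_{2^{j-1}\le i<2^j}x_{t-i}\Big),\qquad W_j=2^j\sum_{t\in\mathbb Z}w_{t,j}^2 .$$

Up to scaling and the treatment of the ends, $W_1,\dots,W_q$ are the wavelet moments of Guerrier, Skaloud, Stebler and Victoria-Feser (2013), used by Leung et al. (2025) for sensor calibration. Write $Q_L$ for $Q$ with the Bartlett window of length $L$. Expanding the squares gives

$$W_j=\sum_tx_t^2+4Q_{2^{j-1}}-2Q_{2^j}. \tag{3}$$

Let $M_q(\epsilon)$ be the least memory with which one algorithm achieves $\mathbb E(\hat W_j-W_j)^2\le\epsilon\operatorname{Var}(W_j)$ for all $j\le q$.

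**Theorem 6 (Wavelet moments).** Suppose Assumption 1 holds, and write $m=\epsilon^{-1/3}$. There are absolute constants $c,C$ such that the following hold when $2^q\le cN$.

(a) If $C\le m\le2^{q-1}$, then $M_q(\epsilon)\ge c\,m\log(2^q/m)$.

(b) If $C\log^2N\le m\le2^q$, then $M_q(\epsilon)\le Cm(q+\log N)$.

Taking $m=2^{q-1}$ shows that the storage of the exact online transform in Leung et al. (2025) is optimal up to word length. The two bounds match, at $\Theta(q\epsilon^{-1/3})$, when $q\asymp\log N$ and $C\log^2N\le m\le2^{q/2}$.

The saving is not confined to white noise. By (3) and Proposition 2, $O(qm)$ real numbers give $\operatorname{Var}(\hat W_j-W_j)\le CN2^jm^{-3}$ for all $j\le q$ under the conditions of that proposition, with the bias controlled as stated there. Windows shorter than $m$ are computed exactly.

## 6 Discussion

The memory cost of a lagged moment depends on the shape of its filter. An isolated lag needs memory proportional to its length. A polynomial window of length $L$ has a loss that depends on $M$ but, to first order, not on $L$. The harmonic filter has unbounded support and needs only polylogarithmic memory. These results leave the fixed-lag theorems of Leung et al. (2025) intact and describe how far their conclusions extend.

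Our efficiency bounds are local to $\theta=0$ in (1). At other values, future observations carry information about the past, and we do not know the exact bound. We have not determined the constant for wavelet moments, or the exact loss in Theorem 3 when $M=O(\log^2N)$. The algorithms that attain exact constants use vector quantizers whose codebooks and running time are not charged. They establish sharpness, while Algorithm 1 is the one suited to practice.

## Supplement

Section A proves the propositions and theorems. It uses three lemmas, which are stated and proved in Section B.

**Finite precision.** Our constructions form $\hat Q=\sum_tx_t\hat y_t$, where $\hat y_t$ is computed before $x_t$ arrives. Under Assumption 1,

$$\mathbb E(\hat Q-Q)^2=\sum_t\mathbb E(\hat y_t-y_t)^2. \tag{4}$$

Each running sum below has at most $N$ terms, with coefficients bounded by a fixed power of $N$. We clip $x_t$ and $\hat y_t$ at a large power of $N$ and round each increment to a multiple of a large power of $1/N$. Each sum then takes $O(\log N)$ bits, and the added mean squared error is below any prescribed power of $1/N$. A nearest-point quantizer $g$ tolerates these errors, since $|\zeta-g(\zeta')|\le|\zeta-g(\zeta)|+2|\zeta-\zeta'|$. We therefore describe running sums in exact arithmetic.

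**Quantizers.** We use two standard facts.

- (Q1) For fixed $\rho>0$, the least mean squared error per coordinate in quantizing $\mathrm N(0,I_h)$ with at most $e^{h\rho}$ points tends to $e^{-2\rho}$ as $h\to\infty$ (Cover and Thomas, 2006, Chapter 10).
- (Q2) A standard normal variable has a $J$-point quantizer with mean squared error at most $C/J^2$ (Graf and Luschgy, 2000, Section 6).

## A Proofs of the main results

### A.1 Proof of Proposition 1

The likelihood ratio against $\theta=0$ is $\exp(\theta Q-\theta^2\sum_ty_t^2/2)$. A Gaussian quadratic form has exponential moments near zero, so we may differentiate under the expectation. The score of $(S_N,\omega)$ is therefore $\mathbb E(Q\mid S_N,\omega)$. Its variance is $v$ minus the least mean squared error in estimating $Q$ from $(S_N,\omega)$. This proves (a).

For (b), write $y=Ax$. Then $\|A\|_F^2=v$ and $\|A\|_{\rm op}^2\le(\sum_{j<N}|k_j|)^2\ll v$. Hence $\operatorname{Var}(\sum_t y_t^2)\le2\|A\|_{\rm op}^2v\ll v^2$. Also $\Delta_N=Q/\sqrt v$ is a combination of independent centred $\chi_1^2$ variables with uniformly small weights, so it converges to $\mathrm N(0,1)$. The log likelihood ratio at $h/\sqrt v$ is thus $h\Delta_N-h^2/2+o_p(1)$.

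Pass to a subsequence along which $\delta(M)\to\bar\delta=\limsup\delta(M)$ and $(\sqrt v\,\hat\theta,\Delta_N)$ converges in law to $(T,\Delta)$ under $\theta=0$. Assume $\operatorname{Var}(T)<\infty$. Le Cam's third lemma and regularity give

$$\mathbb E(Te^{h\Delta-h^2/2})=\mathbb ET+h.$$

Differentiating at zero gives $\operatorname{Cov}(T,\Delta)=1$. For bounded continuous $f$, we have $\mathbb E\{\Delta-f(T)\}^2\ge\bar\delta$, by the definition of $\delta$ and because $\mathbb E\Delta_N^2=\mathbb E\Delta^2=1$. Let $f$ approach the best linear predictor of $\Delta$. This gives $1-1/\operatorname{Var}(T)\ge\bar\delta$. ∎

### A.2 Proof of Proposition 2

At most $2m+2$ checkpoints are held at once. Write $Q-\hat Q=\sum_{s<t}a_{st}x_sx_t$. A nonzero $a_{st}$ has $L-n<t-s\le L$, so $|a_{st}|\le Cm^{-r}$. This gives the bound on the mean, as well as $\sum a_{st}^2\le CNLm^{-(2r+1)}$.

The covariance of $x_sx_t$ and $x_{s'}x_{t'}$ is $\gamma_{s-s'}\gamma_{t-t'}+\gamma_{s-t'}\gamma_{t-s'}$ plus a fourth cumulant. Its absolute sum over $(s',t')$ is bounded uniformly in $(s,t)$. The variance is therefore at most $C\sum a_{st}^2$. ∎

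### A.3 Proof of Theorem 1

(a) Fix the seed, and take the $\hat y_t$ of Lemma 1. Fix $t\in\{n,2n,\dots,(\lfloor N/n\rfloor-1)n\}$ and put $\xi=(x_t,x_{t-1},\dots,x_{t-n+1})$. Then

$$(y_{t+1},\dots,y_{t+n})=H_n\xi+\text{a function of the other observations}.$$

The registers $Z_t$ depend on $\xi$ only through its projection on a fixed subspace of dimension at most $d$. Let $\Pi$ project on the orthogonal complement. Let $U$ consist of $S_t$, $(I_n-\Pi)\xi$ and all observations outside $\xi$, including later ones.

The states at times $t,\dots,t+n-1$ are functions of $U$, and hence so are $\hat y_{t+1},\dots,\hat y_{t+n}$. The vector $\Pi\xi$ is independent of every part of $U$ other than $S_t$, jointly. Thus $I(\Pi\xi;U)\le M\log2$.

Apply Lemma 2 on the range of $\Pi$, using $\sigma_i(H_n\Pi)\ge\sigma_{i+d}(H_n)$. It shows that $\sum_{u\le n}\mathbb E(y_{t+u}-\hat y_{t+u})^2$ is at least the quantity in braces in (2). Sum over $t$ and average over the seed.

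(b) Apply (2) with $d=0$ and $\vartheta=\sigma_{2M}(H_n)^2$. If $2M>n$ or this value is zero, the required tail sum vanishes and there is nothing to prove. Otherwise the first $2M$ terms sum to at least $2M\vartheta\ge2\vartheta M\log2$, and the rest sum to $\sum_{j>2M}\sigma_j(H_n)^2$. Since $N/n-1\ge N/(2n)$, the lower bound follows.

For the upper bound, scale the filter so that $\sum_{j<N}k_j^2=1$, which gives $v\ge1$. Each pair $s<t$ is split by exactly one dyadic interval, with $s$ in its left half and $t$ in its right half. If the halves have length $n$, the coefficients of these pairs form $H_n$. Replace $H_n$ by its best approximation of rank at most $i$.

While reading the left half, accumulate its inner products with the retained right singular vectors. While reading the right half, use them to form the contribution to $\hat y_t$. This takes at most $i$ running sums at each of $\log_2N$ levels. By (4), the error is

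$$\sum_n\frac N{2n}\sum_{j>i}\sigma_j(H_n)^2\le\tfrac12v\,\tau(i)\log_2N .$$

Adding the rounding error completes the proof. ∎

### A.4 Proof of Theorem 2

All singular values of $H_L$ equal one. With $n=L$, $d=0$ and $\vartheta=4^{-M/L}$, the braces in (2) equal $L\vartheta$. Since $v=N-L$, the lower bound follows. It also settles the case $\rho=0$.

Now fix $0<\rho'<\rho$ and a block length $h$. Buffer $h$ observations, quantize them with $\lfloor h\rho'\rfloor$ bits, and keep the code until the block has been used $L$ steps later. This takes $\rho'L+O(h\log N)\le M$ bits for large $N$. By (4) and (Q1), the loss is arbitrarily close to $4^{-\rho'}$ when $h$ is large. Let $\rho'\uparrow\rho$. ∎

### A.5 Proof of Theorem 3

Let $D$ be the degree of $K$, and put

$$a=K^{(r)}(1),\qquad \mu=\frac{M\log2}\beta,\qquad \vartheta=a^2L^2(\pi\mu)^{-2\beta}.$$

Since $v\sim NL\int_0^1K^2$,

$$v\,\delta^*(M)\sim\frac NL\,\vartheta\mu\,\frac{2\beta}{2\beta-1}. \tag{5}$$

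We use $p$, $P$, $B$ and $C_n$ from Lemma 3.

**Lower bound.** Fix $\eta\in(0,1)$, and consider the frequencies $2\pi l/L$ with $\eta\le2|l|/\mu\le1/\eta$. By Lemma 3(c), the corresponding squared singular values of $C_L$ equal $\vartheta(2|l|/\mu)^{-2\beta}\{1+o(1)\}$, uniformly in $l$.

By Lemma 3(b), $\sigma_{i+d}(H_L)\ge\sigma_{i+d+D+2}(C_L)$. For fixed $d$, discarding $d+D+2$ terms of this band changes the sum of $\phi_\vartheta$ by $O_\eta(\vartheta)$. Since $\phi_\vartheta(x)=\vartheta\phi_1(x/\vartheta)$ is increasing, a Riemann sum gives

$$\sum_{i>d}\phi_\vartheta\big(\sigma_i(H_L)^2\big)\ge\vartheta\mu\Big\{\int_\eta^{1/\eta}\phi_1(x^{-2\beta})\,dx-o(1)\Big\}.$$

As $\eta\downarrow0$, the integral tends to $1+2\beta+1/(2\beta-1)$. Subtract $2\vartheta M\log2=2\beta\vartheta\mu$. Then (2) with $n=L$ gives the right side of (5) as an asymptotic lower bound. This holds for any fixed number $d$ of linear registers and any $\kappa$.

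**Upper bound.** The algorithm computes an untruncated polynomial filter exactly and subtracts a compressed version of the part that has left the window. Put $n=\lfloor L/\sqrt\mu\rfloor$ and $\nu=\mu n/L\sim\sqrt\mu$. Let $\xi_b=(x_{bn+1},\dots,x_{bn+n})$ for $b\ge0$.

*Step 1: decomposition.* We have

$$y_t=\sum_{s<t}K\{(t-s)/L\}x_s-\sum_{s<t-L}K\{(t-s)/L\}x_s .$$

The first sum is computed from the current power sums $\sum_{s<t} s^ix_s$. The second is empty for $t\le L$. For $t=L+bn+u$ with $1\le u\le n$, Lemma 3(a) shows that it equals

$$(C_n\xi_b)_u+\sum_{s\le bn}p(bn+u-s)x_s-\sum_{s=1}^nP(u-s+n)x_{bn+s}.$$

The last two terms are determined by the power sums of order at most $D+1$ at times $bn$ and $bn+n$. We save these at a cost of $O(\log N)$ bits per block. It remains to encode $C_n\xi_b$.

*Step 2: one block.* Expand $\xi_b$ in the real orthonormal Fourier basis. The constant coefficient is known from the power sums. The other coefficients are independent standard normals, two for each $1\le l<n/2$ and one for $l=n/2$ if $n$ is even.

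An error in a coefficient at frequency $l$ enters the squared error of $C_n\xi_b$ with weight $|B(e^{2\pi\mathrm il/n})|^2$. Write $x=2l/\nu$. By Lemma 3(c), this weight is at most $C\vartheta x^{-2\beta}$ for all $l$, and it is $\vartheta x^{-2\beta}\{1+o(1)\}$ uniformly over bounded $x$.

Fix $\eta=1/J$ for an integer $J\ge2$, and encode as follows.

- For $x\le\eta$, quantize each coefficient by (Q2) with $\lceil x^{-\beta}\rceil$ points. This uses $O(\nu\eta\log(1/\eta))$ nats and has weighted error $O(\vartheta\nu\eta)$.
- For each $i=1,\dots,J-1$, quantize the band $i\eta<x\le(i+1)\eta$ jointly by (Q1), at $\beta\log\{1/(i\eta)\}$ nats per coefficient. The weighted error per coefficient is at most $\vartheta\{1+o(1)\}$. These bands together use at most $\nu\{\int_0^1\beta\log(1/x)\,dx+o(1)\}=\nu\{\beta+o(1)\}$ nats.
- For $x>1$, use zero. The weighted error is $\vartheta\nu\{1/(2\beta-1)+o(1)\}$.

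The code for one block therefore has length at most $\nu\{\beta+O(\eta\log(1/\eta))+o(1)\}$ nats. Its error is at most $\vartheta\nu\{2\beta/(2\beta-1)+O(\eta)+o(1)\}$.

*Step 3: totals.* A block is complete before it is first needed, because $n\le L$. While it is being read, we need at most $\nu$ running Fourier sums. At most $L/n+1$ completed blocks are held at once. The memory is therefore at most

$$M\{1+O(\eta\log(1/\eta))+o(1)\}+O(\sqrt M\log N),$$

and the last term is $o(M)$. By (4), the total error is at most $\lceil N/n\rceil$ times the error of one block. This is (5) up to a factor $1+O(\eta)+o(1)$. Run the construction with $M$ reduced by a factor $1-C\eta\log(1/\eta)$, and let $\eta\downarrow0$. ∎

### A.6 Proof of Theorem 4

**Lower bound.** Let $\lambda\ge3$ be an integer. Put $m=\lambda^2$ and $n=\lceil e^{2\lambda}\rceil$. For $1\le i\le m$, let $u_i=\lceil e^{\lambda+i/\lambda}\rceil$ and $z_i=u_i-\tfrac12$. Then $|\log z_i-\lambda-i/\lambda|\le e^{-\lambda}\le1/(4\lambda)$. Hence $\log(z_j/z_i)\ge(j-i)/(2\lambda)$ for $j>i$.

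The rows and columns $u_1,\dots,u_m$ of $H_n$ form the Cauchy matrix with entries $1/(z_i+z_j)$. Its determinant is

$$\prod_i\frac1{2z_i}\prod_{i<j}\Big(\frac{z_j-z_i}{z_j+z_i}\Big)^2\ge(2n)^{-m}\prod_{i<j}\tanh^2\frac{j-i}{4\lambda}\ge e^{-C\lambda m}.$$

The last step uses $\sum_{h\ge1}-\log\tanh\{h/(4\lambda)\}\le4\lambda\int_0^\infty-\log\tanh s\,ds\le C\lambda$. Singular values do not increase on passing to a submatrix, so $\prod_{i\le m}\sigma_i(H_n)\ge e^{-C\lambda m}$.

Take $M=\lambda^3$, and choose $\vartheta$ by

$$m\log\vartheta=\sum_{i\le m}\log\sigma_i(H_n)^2-2M\log2 .$$

Since $\phi_\vartheta\ge0$ and $\phi_\vartheta(x)\ge\vartheta\{1+\log(x/\vartheta)\}$ for all $x>0$, the braces in (2) are at least $m\vartheta\ge e^{-C\lambda}$. Also $v\le2N$. Thus $\delta(\lambda^3)\ge e^{-C_1\lambda}$ whenever $n\le N/2$, for an absolute constant $C_1\ge4$.

Now take $\lambda=\lfloor\log(1/\epsilon)/(2C_1)\rfloor$. For $1/N\le\epsilon\le c$, we have $\lambda\ge3$, $n\le N/2$ and $\delta(\lambda^3)\ge\sqrt\epsilon>\epsilon$.

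**Upper bound.** For an integer $\lambda\ge1$, put $a_i=e^{i/\lambda}$. Poisson summation gives

$$\frac1\lambda\sum_{i\in\mathbb Z}a_ie^{-ja_i}=\frac1j\sum_{l\in\mathbb Z}\Gamma(1-2\pi\mathrm il\lambda)\,j^{2\pi\mathrm il\lambda}=\frac{1+O(e^{-\lambda})}j,$$

because $|\Gamma(1+\mathrm is)|\le Ce^{-|s|}$ for real $s$.

Let $\tilde k_j$ retain the terms with $|i|\le\lambda^2$. The terms with $i<-\lambda^2$ contribute at most $C\min(e^{-\lambda},1/j)$. Those with $i>\lambda^2$ contribute at most $Ce^{-\lambda}/j$. Hence $\sum_j(k_j-\tilde k_j)^2\le Ce^{-\lambda}$.

The filter $\tilde k$ is computed by $2\lambda^2+1$ recursions $z\leftarrow e^{-a_i}(z+a_ix_t)$. Clip their inputs at $\pm e^\lambda$. This adds $O(e^{-\lambda})$ to the mean squared error of $\hat y_t$ and keeps $|z|\le e^\lambda$. Round each $z$ toward zero to a multiple of $e^{-4\lambda}$. The accumulated rounding error is at most $e^{-4\lambda}/(1-e^{-a_i})\le2e^{-3\lambda}$ per recursion.

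Each recursion thus needs $O(\lambda)$ bits, and $\hat Q$ needs $O(\log N)$ more. By (4) and $v\ge N-1$, the loss is at most $Ce^{-\lambda}$. Take $\lambda=\lceil\log(C/\epsilon)\rceil$. ∎

### A.7 Proof of Theorem 5

Let the order be $d$. Scale the data so that $x_t=\sum_{i\ge0}\psi_i\varepsilon_{t-i}$ with standard normal innovations. The $\psi_i$ decay geometrically, and $\psi=\sum_i\psi_i\neq0$. Put $T_x=N\tilde\Sigma$, and let $T_\varepsilon$ be the same quadratic form in $\varepsilon_1,\dots,\varepsilon_N$. We first show that

$$\operatorname{Var}(T_x-\psi^2T_\varepsilon)=O(N/L^2+L). \tag{6}$$

For $t\in\mathbb Z$, let $x_t'=\sum_{s=1}^N\psi_{t-s}\varepsilon_s$, with $\psi_i=0$ for $i<0$. Let $T'=\sum_{s,t\in\mathbb Z}b(t-s)x_s'x_t'$. As a form in the innovations, $T'$ has kernel $b*\gamma$, where $\gamma$ is the autocovariance function of $x$. Since $\sum_h\gamma_h=\psi^2$,

$$(b*\gamma)(j)-\psi^2b(j)=\tfrac12\sum_h\gamma_h\{b(j+h)+b(j-h)-2b(j)\}.$$

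The expression in braces is a sum of $h^2$ shifts of the second difference of $b$. That difference has three nonzero entries, each $O(1/L)$. So the left side has $\ell^2$ norm $O(1/L)$, and $\operatorname{Var}(T'-\psi^2T_\varepsilon)=O(N/L^2)$.

The differences $x_t\mathbb 1\{1\le t\le N\}-x_t'$ decay geometrically away from the two ends, so their $L^4$ norms have a bounded sum. Window sums of either series have $L^4$ norm $O(\sqrt L)$. Hence $\|T_x-T'\|_2=O(\sqrt L)$, which proves (6).

The right side of (6) is $o(NL/M^3)$, because $M\ll L$ and $M^3\ll N$. Also $T_\varepsilon=2Q_L+\sum_t\varepsilon_t^2$, with $Q_L$ computed from the innovations. It therefore suffices to transfer both halves of Theorem 3.

An algorithm reading $x$ is an algorithm reading $\varepsilon$ with $d$ linear registers, whose initial values we add to the seed. The lower bound of Section A.5 applies with $\kappa=\tfrac12$.

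Conversely, storing the last $d$ observations with $O(\log N)$ bits recovers $\varepsilon_t$ for $t>d$. Replace the first $d$ innovations by independent standard normals, which changes $T_\varepsilon$ by $O(\sqrt L)$ in $L^2$. Then apply the algorithm of Section A.5, with one more running sum for $\sum_t\varepsilon_t^2$.

Finally, centring changes $\tilde\Sigma$ by a function of $\bar x$ and $\sum_sx_s\sum_{t\le N}b(t-s)$. This function has $L^2$ norm $O(L/N)=o\{\operatorname{Var}(\tilde\Sigma)^{1/2}\}$. It can be computed with $O(\log N)=o(M)$ further bits, so the same formula holds. ∎

### A.8 Proof of Theorem 6

By (3), $\operatorname{Var}(W_j)\asymp N2^j$ uniformly in $j\le q$.

(a) Fix the seed. Fix a scale $j$ and put $n=2^{j-1}$. The statistic $W_j$ has the form in Lemma 1, with filter

$$k_h=4(1-h/n)_+-2\{1-h/(2n)\}_+ .$$

For $h>n$, this equals $-\{1-(h-n)/n\}_+$.

For $2^q\le t\le N-2^q$, let $\xi_j=(x_{t-n},\dots,x_{t-2n+1})$ and $V_j=(x_s)_{s>t-n}$. Observations older than $\xi_j$ do not affect $y_{t+1},\dots,y_{t+n}$. This vector therefore equals $-H\xi_j$ plus a function of $V_j$, where $H$ is the Hankel matrix of the Bartlett window of length $n$. Its approximation from Lemma 1 is a function of $(S_t,V_j)$.

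Put $R_{j,t}=I(\xi_j;S_t\mid V_j)$. Since $V_{j+1}=(\xi_j,V_j)$, the chain rule gives

$$\sum_{j\le q}R_{j,t}\le M\log2. \tag{7}$$

For the Bartlett window of length $n$, Lemma 3 has $B(z)=-z/\{n(1-z)^2\}$. If $i+1<n/2$, then $C_n$ has $2i+2\ge i+3$ singular values that are at least $n/\{2\pi(i+1)\}^2$. Lemma 3(b) gives

$$\sigma_i(H)^2\ge\vartheta:=n^2/(4\pi i)^4 .$$

By Lemma 2, the summed error over times $t+1,\dots,t+n$ is at least $\vartheta(i-2R_{j,t})$.

There are at least $N/2$ values of $t$, and each time is counted at most $n$ times. Let $\bar R_j$ be the average of $R_{j,t}$ over $t$ and the seed. Lemma 1 and $\mathbb E(\hat W_j-W_j)^2\le C\epsilon Nn$ give

$$2\bar R_j\ge i-C\epsilon n^2/\vartheta\ge i-C'\epsilon i^4 .$$

Take $i=\lfloor c'm\rfloor$ for a small absolute constant $c'$. Then $\bar R_j\ge i/4$ for every $j$ with $2^{j-1}\ge m$. There are at least $\tfrac12\log_2(2^q/m)$ such scales, and (7) proves (a).

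(b) There is $c_0>0$ such that the Bartlett loss is at most $2M^{-3}$ whenever $c_0^{-1}\log^2N\le M\le c_0L$ and $L\le c_0N$. Otherwise, letting $c_0\to0$ would give a sequence contradicting Theorem 3.

Put $M=\lceil C_1m\rceil$. For each dyadic $L\le2^q$ with $L\ge M/c_0$, approximate $Q_L$ with $M$ bits and mean squared error at most $CNL/M^3$. Compute the remaining $Q_L$, and $\sum_tx_t^2$, from a buffer of the last $\lceil M/c_0\rceil$ observations. By (3), the required accuracy holds if $C_1$ is large. The total memory is $O(qm+m\log N)$. ∎

## B Lemmas and their proofs

**Lemma 1 (Tracking).** Suppose Assumption 1 holds and the seed is fixed. Let $\hat Q$ be a square-integrable output of an online algorithm, possibly with linear registers, and let $\kappa\in\mathbb R$. There are functions $\hat y_t$ of the state $(S_{t-1},Z_{t-1})$ such that

$$\mathbb E\Big(Q+\kappa\sum_tx_t^2-\hat Q\Big)^2\ge\sum_{t=1}^N\mathbb E(y_t-\hat y_t)^2 .$$

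*Proof.* Let $\mathcal F_t=\sigma(x_1,\dots,x_t)$. Future observations are independent of $\mathcal F_t$, so $\mathbb E(\hat Q\mid\mathcal F_t)$ is a function of $(S_t,Z_t)$. Its martingale increment $D_t$ is therefore a function of $(S_{t-1},Z_{t-1},x_t)$. Hence $\hat y_t=\mathbb E(x_tD_t\mid\mathcal F_{t-1})$ is a function of $(S_{t-1},Z_{t-1})$.

The error $Q+\kappa\sum_tx_t^2-\hat Q$ has martingale increments

$$E_t=x_ty_t+\kappa(x_t^2-1)-D_t,$$

and $\mathbb E(x_tE_t\mid\mathcal F_{t-1})=y_t-\hat y_t$. By the conditional Cauchy–Schwarz inequality, $\mathbb EE_t^2\ge\mathbb E(y_t-\hat y_t)^2$. The increments are orthogonal, so summing completes the proof. ∎

**Lemma 2 (Reverse water-filling).** Let $\xi$ be a standard normal vector, $H$ a matrix and $U$ a random element. For every measurable $f$ and $\vartheta>0$,

$$\mathbb E|H\xi-f(U)|^2\ge\sum_i\phi_\vartheta\big(\sigma_i(H)^2\big)-2\vartheta I(\xi;U).$$

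*Proof.* After rotations we may assume that $H$ is diagonal. Put $R_i=I(\xi_i;U)$. The coordinates of $\xi$ are independent, so $\sum_iR_i\le I(\xi;U)$. The normal law maximizes entropy for a given variance, so $\mathbb E\operatorname{Var}(\xi_i\mid U)\ge e^{-2R_i}$. Finally, $\inf_{R\ge0}(xe^{-2R}+2\vartheta R)=\phi_\vartheta(x)$. ∎

**Lemma 3 (Circulant form).** In Example 2, let $K$ have degree $D$, and put $p(j)=K(1+j/L)$. Let $B$ be the rational function equal to $\sum_{j\ge1}p(j)z^j$ for $|z|<1$. Given $n$, choose a polynomial $P$ of degree $D+1$ with $P(j)-P(j+n)=p(j)$. Let $C_n$ be the $n\times n$ circulant matrix whose $(u,s)$ entry is $P(u-s)$ for $u>s$ and $P(u-s+n)$ for $u\le s$.

(a) We have $p(u-s)\mathbb 1\{u>s\}=(C_n)_{us}-P(u-s+n)$. The singular value of $C_n$ at a Fourier frequency $2\pi l/n\not\equiv0$ is $|B(e^{2\pi\mathrm il/n})|$.

(b) For all $i$, $\sigma_i(H_L)\ge\sigma_{i+D+2}(C_L)$.

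(c) Uniformly over $1/L\le|\varphi|\le\pi$,

$$|B(e^{\mathrm i\varphi})|=|K^{(r)}(1)|\,L^{-r}|\varphi|^{-(r+1)}\Big\{1+O\Big(|\varphi|+\frac1{L|\varphi|}\Big)\Big\}.$$

*Proof.* (a) The first identity follows from the definition of $P$. For $|z|<1$,

$$\sum_{j=1}^nP(j)z^j=\sum_{j\ge1}P(j)z^j-z^n\sum_{j\ge1}P(j+n)z^j .$$

Both sides are rational functions with no pole away from $z=1$. At $z^n=1$ with $z\neq1$, the left side is an eigenvalue of $C_n$ and the right side is $B(z)$. Circulant matrices are normal, so their singular values are the moduli of their eigenvalues.

(b) Take $n=L$ and reverse the columns of $H_L$. The $(u,s)$ entry becomes $p(u-s)\mathbb 1\{u\le s\}$, which equals $P(u-s)-(C_L)_{us}$. The matrix with entries $P(u-s)$ has rank at most $D+2$, so Weyl's inequality applies.

(c) Write $\nabla$ for the forward difference. Newton's interpolation formula gives

$$B(z)=\sum_{i=0}^D\nabla^ip(1)\Big(\frac z{1-z}\Big)^{i+1}.$$

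Since $p(j)=\sum_{l=r}^DK^{(l)}(1)j^l/(l!\,L^l)$, we have $\nabla^ip(1)=O(L^{-\max(i,r)})$ and $\nabla^rp(1)=K^{(r)}(1)L^{-r}\{1+O(1/L)\}$. Now use $|1-e^{\mathrm i\varphi}|=|\varphi|\{1+O(\varphi^2)\}\ge2|\varphi|/\pi$. Relative to the term $i=r$, the terms with $i<r$ are $O(|\varphi|)$, and those with $i>r$ are $O\{1/(L|\varphi|)\}$. ∎
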